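# Tight Space Bounds for Greedy Order Sketches over Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *greedy* order sketches, which keep Greenwald–Khanna tuples and, after every $b$ arrivals, delete tuples until the error guarantee allows no further deletion. Zhang, Lin, Xu, Korn and Wang showed that one such sketch, the CKMS-algorithm, can need linear space under a purely relative error guarantee. We show that polynomial space can be needed even under the uniform guarantee $\epsilon N$, where $N$ is the stream length. The greedy sketch that inserts with the tightest available rank bounds and compresses by one scan has worst case space $\Theta(\sqrt{bN}+\frac1\epsilon\log(1+\epsilon N))$, when $\frac1{2\epsilon}$ is an integer between $6$ and $N$ and $b$ divides it. We also prove that every deterministic greedy sketch with error function $\alpha r+\beta N$ at rank $r$ needs $\Omega(\frac1\beta\log(1+\beta N))$ space, provided $\alpha+\beta\le\min\{\frac14,\frac1b\}$. Under the same condition the CKMS-algorithm attains this bound.

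## 1 Introduction

An order sketch summarizes a data stream so that an element of approximately any given rank can be reported. The GK-algorithm [6] guarantees rank error $\epsilon N$ with $O(\frac1\epsilon\log\epsilon N)$ tuples, which is optimal for deterministic comparison-based algorithms [4]. Its analysis relies on *bands*, which forbid some deletions that the error guarantee would allow. Simpler variants drop the bands and delete greedily [3, 6, 9]. How far the GK-algorithm can be simplified is a long-standing question [1, 10].

Zhang *et al.* [12, Example 2] gave a stream on which the greedy CKMS-algorithm [3] keeps $\Omega(N)$ tuples under the relative guarantee $\epsilon r$. Their example motivates their randomized sketches. It exploits the fact that the error allowed at a fixed rank never grows, so it says nothing about uniform error. It also leaves open whether another insertion rule or deletion order would avoid the problem.

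In this paper, we determine how far that example extends. Our contributions are the following.

1. **A polynomial example for uniform error.** Let $m=\frac1{2\epsilon}\ge6$ be an integer, let the compression period $b$ divide $m$, and let $N\ge m$. The sketch that inserts with tight rank bounds and compresses by a scan has worst case space $\Theta(\sqrt{bN}+m\log(1+N/m))$. This is $\Omega(\sqrt N)$ even with a scan after every arrival. For $b=m$ it is $\Theta(\sqrt{N/\epsilon})$, the largest order possible for a greedy sketch with that period.

2. **A lower bound for all deterministic greedy sketches.** For the error function $\alpha r+\beta N$ with $\beta>0$ and $\alpha+\beta\le\min\{\frac14,\frac1b\}$, every such sketch needs $\Omega(\frac1\beta\log(1+\beta N))$ space. For the biased quantile function $2\epsilon\max\{r,\phi N\}$ of [3], with $2\epsilon\le\min\{\frac14,\frac1b\}$, it needs linear space for every fixed $\phi<1-4\epsilon$.

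3. **A matching upper bound.** For $\alpha r+\beta N$ and the same parameters, the CKMS-algorithm uses $O(\frac1\beta\log(1+\beta N))$ space.

For uniform error, the algorithms in items 1 and 3 differ in one assignment: the first records a *more accurate* rank bound for a new element. This raises the worst case space from logarithmic to polynomial.

Section 2 gives definitions and related work. Section 3 constructs the example for uniform error. Section 4 proves the lower bound for all greedy sketches, and Section 5 proves the upper bounds. Section 6 concludes.

## 2 Background Information

We define the sketches, discuss related work, and record some basic facts. Table 1 lists the main notation. Stream elements are distinct real numbers, and *space* is the maximum number of tuples held during the first $N$ arrivals.

**Table 1. Notation**

| Notation | Definition |
|---|---|
| $n$, $s$ | current numbers of arrivals and of tuples |
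| $b$ | compression period |
| $f(r,n)$ | error function |
| $r_i^-,r_i^+$ | lower and upper rank bounds of tuple $i$ |
| $g_i=r_i^--r_{i-1}^-$ | weight of tuple $i$ |
| $\Delta_i=r_i^+-r_i^-$ | uncertainty of tuple $i$ |
| $h_i=g_i+\Delta_i$ | width of tuple $i$ |

### 2.1 Problem Statement

A sketch is a list of tuples $(e_i,g_i,\Delta_i)$, $1\le i\le s$, sorted from left to right by the element $e_i$. The rank of $e_i$ lies between $r_i^-=\sum_{j\le i}g_j$ and $r_i^+=r_i^-+\Delta_i$. The first and last tuples hold the minimum and the maximum; the others are *internal*. A tuple is *exact* if $\Delta_i=0$.

Given a function $f\ge1$ that is nondecreasing in both arguments, the sketch maintains
$$h_i\le f(r_{i-1}^-,n)\qquad(2\le i\le s).\tag{1}$$
This lets it answer a query for rank $r$ with error at most $f(r,n)/2$. We use two families:
$$\text{affine: } f=\max\{1,\alpha r+\beta n\},\qquad \text{biased: } f=\max\{1,2\epsilon r,2\epsilon\phi n\},$$
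where $\alpha\ge0$, $\beta>0$ and $0\le\phi\le1$. Uniform error is the affine case $\alpha=0$, $\beta=2\epsilon$.

**Insertion.** A new minimum or maximum gets $(g,\Delta)=(1,0)$. An element that falls between tuples $i-1$ and $i$, after $n$ earlier arrivals, gets $g=1$ and an integer $\Delta$ with
$$h_i-1\le\Delta\le\lfloor f(r_{i-1}^-,n)\rfloor-1.\tag{2}$$
The lower limit is the tightest value that the stored bounds certify.

**Deletion.** An internal tuple $i$ is *removable* if $g_i+h_{i+1}\le f(r_{i-1}^-,n)$. Deleting it adds $g_i$ to $g_{i+1}$ and changes no other rank bound. A list with no removable tuple is *irreducible*.

**Greedy sketches.** A sketch is *greedy with period $b$* if it inserts as above and, after every $b$th arrival, deletes removable tuples in some order until the list is irreducible. It deletes at no other time. The arrivals between two compressions form a *batch*.

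A *scan* examines the internal tuples from right to left and deletes each one that is removable when examined. We consider two algorithms that compress by one scan:

- **Algorithm-TIGHT** takes the smallest $\Delta$ in (2).
- **The CKMS-algorithm** takes the largest $\Delta$ in (2).

### 2.2 Related Work

**Uniform error.** The tuples and both insertion rules come from Greenwald and Khanna [6]. Assadi *et al.* [1, Algorithm 1] insert batches of $\Theta(1/\epsilon)$ elements by the tight rule and then delete removable tuples in any order, subject to one condition on bands. They prove $O(\frac1\epsilon\log^2\epsilon N)$ space. Apart from the treatment of the extremes, dropping that condition and deleting in scan order gives Algorithm-TIGHT. We know of no earlier polynomial lower bound for a greedy sketch under uniform error.

Luo *et al.* [9] evaluate a heap-based variant and a variant with a growing buffer. Our example concerns scans with a fixed period, and we make no claim about those two variants.

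**Relative error.** Sketches that are not greedy achieve $O(\frac1\epsilon\log^3\epsilon N)$ space deterministically [11]. The randomized bounds of [12] have been improved in [2, 8, 5] to nearly $O(\frac1\epsilon\log\epsilon N)$. Our lower bounds therefore measure the cost of greedy deletion, and do not apply to arbitrary sketches.

**Borrowed ideas.** Section 4 builds on the idea in [12, Example 2] of stranding tuples below all later arrivals. Section 5 uses the weight together with its mirror image, as Gribelyuk *et al.* [7] do, and counts tuples scale by scale, as in [6]. No proof below depends on a cited theorem.

### 2.3 Preliminaries

For affine $f$, define the *key* of an internal tuple by
$$k_i=g_i+h_{i+1}-\alpha r_{i-1}^-.$$
Since $g_i+h_{i+1}\ge2$, the tuple is removable exactly when $k_i\le\beta n$.

**Lemma 1.** *(a) A scan leaves an irreducible list. (b) In an irreducible list, $r_2^+<\dots<r_s^+$. (c) For affine $f$, a tuple that arrived at time $n_i$ has $\Delta_i\le\alpha r_i^-+\beta n_i$.*

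*Proof.* Tuple $i$ is not removable exactly when $r_{i+1}^+-r_{i-1}^->f(r_{i-1}^-,n)$. Once it has been examined, the rest of the scan can only lower its predecessor's $r^-$, which gives (a). Comparing this inequality with (1) gives (b). Part (c) follows from (2), because the $r^-$ of a tuple never decreases. □

## 3 A Polynomial Example for Uniform Error

In this section $f=\max\{1,n/m\}$ for an integer $m\ge6$, the period $b$ divides $m$, and the algorithm is Algorithm-TIGHT.

*Round $p$* consists of arrivals $(p-1)m+1,\dots,pm$. Its final scan deletes tuples of key at most $p$, and its earlier scans use the threshold $p-1$. The key of a tuple is its weight plus the width of its successor. A new internal tuple inherits the width of its successor, so inserting it changes no existing key.

The idea is to keep heavy tuples from merging with each other. Just before a heavy tuple becomes removable, we place a light tuple on its right to receive its weight.

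**Example 1.** Write tuples as (weight, width). Suppose that $c'=(6,8)$, $c=(6,7)$, $x=(1,6)$ are consecutive in round 12, and that $x$ survives the round. Let the last arrival $x'=(1,7)$ fall between $c'$ and $c$. Its key is only 8. However, the scan first deletes $c$, whose key is 12, and $x$ becomes $(7,12)$. Now $x'$ has key 13 and survives, as does $c'$. In round 13, $x'$ can take over the weight of $c'$ in the same way.

### 3.1 The Construction

A tuple is *full* in round $p$ if its width is $p$. A tuple whose successor is full when it is examined survives the scan.

Suppose that $v$ is full at the end of round $p-1$ and survives round $p$. Elements inserted immediately before $v$ in round $p$ have width $p-1$ and key $p$, so they remain until the final scan. We use three operations.

- **Feed:** insert one element. It is deleted, so $v$ gains weight 1 and is full again.
- **Seed:** insert two elements. This feeds $v$ and leaves a new predecessor of weight 1 and width $p-1$.
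- **Spawn:** insert three elements. This feeds $v$ and leaves a new full predecessor of weight 2.

Fix positive integers $J\le b$ and $\ell$ with $5J\ell+1\le m$. Round 1 creates $m$ tuples of weight and width 1. Call the largest $J+1$ of them *walls*. The $J$ intervals between consecutive walls are *blocks*, and all blocks are treated alike.

Put $P_0=1$ and $P_{q+1}=P_q+q(\ell+1)+\ell$. Induction gives $P_q\le1+\ell q^2$. For a given $q$, write
$$P=P_q,\qquad W=q(\ell+1),\qquad L=q\ell.$$
A block is in *state $q$* if it holds exactly the following tuples, listed from right to left.

| Tuples | Weight | Width |
|---|---|---|
| $x_i$, for $1\le i\le\min\{\ell,L\}$ | $W+1-i$ | $P$ |
| $x_{\ell+1}$, if $L>\ell$ | $1$ | $P-W+\ell+1$ |
| $c_i$, for $\ell<i\le L$ | $W$ | $P-W+i+1$ |

State 0 is the empty block. *Phase $q$* consists of the rounds $P+t$ for $1\le t\le W+\ell$. In round $P+t$ we do the following in each block, where $y_0$ denotes its right wall.

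**Step 1.** Feed $y_0,\dots,y_{\min\{t-1,\ell\}}$. If $t\le\ell$, the feed of $y_{t-1}$ is a spawn and creates $y_t$. If $t=\ell+1$, it is a seed and creates $y_{\ell+1}$.

**Step 2.** Feed each $x_i$, $i\le L$, for which $t\le i+\ell$ and either $i\le\ell$ or $i<t$.

**Step 3.** If $\ell<t<L$, insert an element $x_{t+1}$ immediately before $c_t$.

These steps use at most $(\ell+2)+\ell+1\le5\ell$ elements per block. The remaining arrivals of the round, of which there is at least one, go immediately before the leftmost wall. The elements of Step 3 arrive last. There are at most $J\le b$ of them, so the first scan to see them is the final scan of the round.

### 3.2 Correctness of the Construction

**Lemma 2.** *For every $q\ge0$, at the end of round $P_q$ all walls are present and full, and every block is in state $q$.*

*Proof.* The case $q=0$ holds by construction. Assume the statement for $q$. We show, by induction over the rounds of phase $q$ and along each scan, that round $P+t$ deletes from a block only

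- the elements that the feeds, seeds and spawns are meant to lose, and
- the tuple $c_t$, if $\ell<t\le L$. This makes $x_t$ full with weight $W+1$.

By the induction hypothesis, every tuple fed in this round was full at the end of the previous one. By Lemma 1(a), the scans before the final one then see only keys of at least $P+t$, and delete nothing. Consider the final scan.

*The tuples $y_i$, $i\ge1$.* Each has a full successor when examined, so it survives.

*The tuples $x_i$.* Suppose first that $t<i+\ell$. Then the successor of $x_i$ is full when $x_i$ is examined. For $i=1$ it is the newly spawned $y_t$. For $i>1$ it is $x_{i-1}$, which has just been fed or has just absorbed $c_{i-1}$.

Suppose next that $t\ge i+\ell$. Then $x_i$ has weight at least $W+\ell$, and its successor ($x_{i-1}$, or $y_{\ell+1}$ if $i=1$) has width $P+i+\ell-1$. Its key is at least $P+W+2\ell>P+t$. In both cases $x_i$ survives.

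*The tuples $c_i$.* The successor of $c_i$ is $c_{i-1}$ until $x_i$ is inserted, and $x_i$ afterwards. In either case it has width $P-W+i$, so $c_i$ has key $P+i$. Thus $c_i$ survives while $t<i$ and is deleted at $t=i$. This leaves $x_i$ with weight $W+1$ and width $P+i$.

*The walls.* The rightmost wall is never deleted. In round $p$, any other wall has weight $p-1$ when examined, and its successor has width at least 2. It therefore survives and absorbs exactly one element. Tuples to the left of the leftmost wall have no other effect on the walls or blocks.

This completes the inner induction. The parameters of state $q+1$ are $P'=P+W+\ell$ and $W'=W+\ell+1$, so $P'-W'=P-1$. Since $L\le W$, Step 2 finishes within the phase. At its end:

- each $y_i$ with $1\le i\le\ell$ has weight $W'+1-i$ and width $P'$;
- $y_{\ell+1}$ exists exactly when $q\ge1$, and has weight 1 and width $P+\ell=P'-W'+\ell+1$;
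- each $x_i$ has weight $W'$ and width $P+i+\ell=P'-W'+(i+\ell)+1$.

Renaming $y_i$ as $x_i$, and the former $x_i$ as $c_{i+\ell}$, gives state $q+1$. □

### 3.3 Space Complexity

**Theorem 1.** *Let $f=\max\{1,n/m\}$ with an integer $m\ge6$, and let $b$ divide $m$. For every $N\ge2m^2/b$, some stream of length $N$ makes Algorithm-TIGHT use at least $\sqrt{bN}/40$ tuples.*

*Proof.* Put $K=\lfloor(m-1)/5\rfloor\ge m/10$, $J=\min\{b,K\}$ and $\ell=\lfloor K/J\rfloor$. Then $J\ge b/10$, $J\ell\ge m/20$ and $\ell\le m/b$. Let
$$q=\left\lfloor\sqrt{(N/m-1)/\ell}\right\rfloor .$$
Then $mP_q\le N$. Also $q\ge\sqrt{N/(8m\ell)}$, because $N\ge2m\ell$. By Lemma 2, the number of tuples after round $P_q$ is at least
$$J\ell q\ge\sqrt{\frac{J\cdot J\ell\cdot N}{8m}}\ge\frac{\sqrt{bN}}{40}.\qquad□$$

For $b=m$, no greedy sketch does worse by more than a constant factor.

**Proposition 1.** *For $f=\max\{1,n/m\}$, every greedy sketch has at most $3+2\sqrt{mn}$ tuples after a compression at time $n$.*

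*Proof.* By Lemma 1(c), each internal tuple satisfies $g_i+g_{i+1}>(n-n_{i+1})/m$. The numbers $n-n_{i+1}$ are distinct nonnegative integers. For $s\ge3$, summing gives $2n\ge(s-2)(s-3)/(2m)$. □

**Remark 1.** Under uniform error, tight insertion and removability are invariant under reversing the order of values, which replaces $r^\pm$ by $n+1-r^\mp$. Our bounds for Algorithm-TIGHT therefore also hold if it always scans from left to right.

## 4 A Lower Bound for All Greedy Sketches

We now allow any insertion rule within (2) and any deletion order. The adversary keeps inserting before a tuple whose width is close to its limit in (1).

**Theorem 2.** *Consider any deterministic greedy sketch with period $b$.*

*(a) If $f$ is affine and $\alpha+\beta\le\min\{\frac14,\frac1b\}$, its worst case space is $\Omega(\frac1\beta\log(1+\beta N))$.*

*(b) If $f$ is biased, $2\epsilon\le\min\{\frac14,\frac1b\}$ and $b$ divides $N$, its worst case space is at least $\frac14\big((1-4\epsilon-\phi)N-5\big)$.*

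*Proof.* Let $\mu=\alpha+\beta$ in (a) and $\mu=2\epsilon$ in (b). Then $f(r+x,n+x)\le f(r,n)+\mu x$ for $x\ge0$. In (a) we may also assume that $b$ divides $N$. Indeed, for $N<b$ nothing is deleted, and otherwise rounding $N$ down loses at most a factor 2. We may assume $N\ge2$.

The first two arrivals are the minimum and the maximum. Time 2 and all later compression times are *checkpoints*. At each checkpoint $t$ we choose an *active* tuple, initially the maximum. Let $H_t$ be its width and $\rho_t$ the $r^-$ of its predecessor. The next batch is inserted immediately before the active tuple, in increasing order. For consecutive checkpoints $t<t'$ we maintain
$$H_t\ge f(\rho_t,t)-2,\qquad \rho_{t'}\le\rho_t+(t'-t),\qquad \rho_{t'}+2H_{t'}\ge\rho_t+2H_t+(t'-t).\tag{3}$$

Initially $H_2=f(1,2)=1$. For the inductive step, let $y$ be the largest element of the batch; its lower rank bound is $\rho^*=\rho_t+t'-t$. Let $z$ be the first tuple greater than $y$ after the compression. By Lemma 1(b) at time $t$, we have $r^+(z)\ge\rho^*+H_t$. The predecessor of $z$ has $r^-\le\rho^*$, so $h(z)\ge H_t$, and equality implies that $y$ survives. There are three cases.

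1. If $h(z)>H_t$, make $z$ active.
2. If $h(z)=H_t$ and $g(y)\ge2$, make $y$ active. By (2), $h(y)\ge H_t+1$ and $r^+(y)\ge\rho^*+H_t-1$.
3. If $h(z)=H_t$ and $g(y)=1$, make $z$ active. Since $y$ is not removable, $H_t+1>f(\rho^*-1,t')\ge f(\rho^*,t')-1$.

In all cases $\rho_{t'}\le\rho^*$. The first inequality of (3) holds at $t'$ directly in case 3. In cases 1 and 2 it holds because the width grows by at least 1, while $f$ grows by at most $\mu b\le1$. The third inequality holds because $\rho+2H$ is the sum of the active tuple's $r^+$ and width.

By (1) and (3), $H_N-H_t\le2+\mu(N-t)$. Hence
$$\rho_N-\rho_t\ge(1-2\mu)(N-t)-4\ge\tfrac12(N-t)-4.\tag{4}$$

Let tuples $1,\dots,j$ precede the active tuple at time $N$. A tuple that is active, or to the right of the active tuple, never moves to its left. So none of these $j$ tuples has had a smaller element arrive after it.

Suppose that tuple $i$, $2\le i\le j$, arrived in the batch after checkpoint $t$. Then $r_i^-\le\rho_t+b$ and $\Delta_i\ge H_t-1\ge f(r_i^-,t)-4$. With (1), this gives
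$$g_i\le4+f(r_i^-,N)-f(r_i^-,t).\tag{5}$$

For (b), inequality (5) gives $g_i\le4$ whenever $r_i^-\ge\phi N$. These tuples have total weight at least $\rho_N-\phi N$. By (4) with $t=2$, $\rho_N\ge(1-4\epsilon)N-5$, and (b) follows.

For (a), inequalities (4) and (5) give
$$g_i\le4+2\beta(\rho_N-r_i^-+b+4)\le d_i,\qquad\text{where } d_i=8+2\beta(\rho_N-r_i^-).$$
Thus $d_{i-1}=d_i+2\beta g_i\le(1+2\beta)d_i$. Now $d_j=8$ and $d_1\ge8+\beta(N-10)$. For $N\ge20$ we obtain $j\ge\frac1{2\beta}\ln(1+\beta N/16)$. Smaller $N$ is trivial. □

Part (b) with $\phi=0$ extends the linear bound of [12] to all deterministic greedy sketches with these periods. With $\phi>0$, it shows that the poly-logarithmic space reported for biased quantiles in [12, Section 2.2] does not hold in the worst case.

## 5 Matching Upper Bounds

In this section $f$ is affine and $\alpha+\beta\le\min\{\frac14,\frac1b\}$. All implied constants are absolute. We bound the number of tuples at each scale by a potential that grows little unless a tuple is deleted ahead of a neighbor with a much smaller key, as in Example 1.

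### 5.1 Key Observations

Put $D_i=(1+\alpha)g_i$ for $i>1$ and $U_i=r_{i+1}^+-r_i^+$ for $i<s$, with $D_1=U_s=0$. The formula
$$k_i=\Delta_i-\alpha r_i^-+D_i+U_i$$
agrees with the key of an internal tuple, and we use it for the end tuples too. For internal $i$,
$$k_{i+1}=k_i+U_{i+1}-D_i,\qquad k_{i-1}=k_i+D_{i-1}-U_i.\tag{6}$$
Deleting $i$ adds $D_i$ to $D_{i+1}$ and $k_{i+1}$, and adds $U_i$ to $U_{i-1}$ and $k_{i-1}$.

For nonnegative arguments define
$$\psi(t)=1-2^{-t},\qquad\chi(t)=\max\{2^{-t}-\tfrac12,0\},\qquad F(d,u)=\psi(d)\chi(u)+\psi(u)\chi(d).$$
For an integer $G\ge2$, the potential at scale $G$ is
$$\Phi=\sum_{i=1}^s2^{k_i/(4G)}F(D_i/G,U_i/G).$$

**Lemma 3.** *Suppose that all $U_j\ge0$, and delete an internal tuple $i$.*

*(a) $\Phi$ increases by at most $2\cdot2^{k_i/(4G)}\psi(D_i/G)\psi(U_i/G)$.*

*(b) If $k_i\le\min\{k_{i-1},k_{i+1}\}+2$, it increases by at most $O(2^{k_i/(4G)}/G)$.*

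*Proof.* Let $d,u,a,v$ denote $D_i,U_i,D_{i+1},U_{i+1}$, each divided by $G$. By (6), the term of tuple $i+1$ changes by $2^{k_i/(4G)}E(v)$, where
$$E(v)=2^{v/4}\big[F(a+d,v)-2^{-d/4}F(a,v)\big]=2^{v/4}\chi(v)A+2^{v/4}\psi(v)B,$$
$$A=\psi(a+d)-2^{-d/4}\psi(a),\qquad B=\chi(a+d)-2^{-d/4}\chi(a).$$
We have $0\le A\le\psi(a+d)-2^{-d}\psi(a)=\psi(d)$. The function $2^{t/4}\chi(t)$ is nonincreasing, so $B\le0$ and $E$ is nonincreasing. In particular $E(v)\le E(0)\le\psi(d)/2$.

Tuple $i-1$ is symmetric, and the term of tuple $i$ disappears. Since $\frac12-\chi\le\psi$,
$$\tfrac12\psi(d)+\tfrac12\psi(u)-F(d,u)\le2\psi(d)\psi(u),$$
which proves (a).

For (b), we first show that
$$E(d)\le\psi(d)\chi(d).\tag{7}$$
If $d\ge1$, then $\chi(d)=0$ and $E(d)\le0$. Otherwise put $x=2^{-d}\in(\frac12,1]$ and $z=2^{-a}$. By convexity, $x^{-1/4}\le1+\frac{1-x}2$ on $[\frac12,1]$. Hence
$$E(d)\le(1-x)\Big[\tfrac12F(a+d,d)+z(x-\tfrac12)+\chi(a+d)-\chi(a)\Big].$$
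It suffices to prove
$$\tfrac12F(a+d,d)\le(1-z)(x-\tfrac12)+\chi(a)-\chi(a+d).\tag{8}$$

If $xz\le\frac12$, then $\chi(a+d)=0$ and $F(a+d,d)\le x-\frac12$. So (8) follows from $(x-\frac12)(z-\frac12)\le\chi(a)$.

If $xz>\frac12$, then $\chi(a)-\chi(a+d)=z(1-x)\ge\frac{1-x}2$. Also, $1-xz\le(1-z)+(1-x)$ gives $F(a+d,d)\le(1-z)(x-\frac12)+(1-x)$. Again (8) follows, and (7) is proved.

The hypothesis of (b) gives $v\ge d-2/G$. We claim that $E(v)\le\psi(d)\chi(d)+O(1/G)$. For $v\ge d$ this follows from (7), and for $v\ge1$ from $E(v)\le0$. Otherwise $v<d\le2$, and $E$ is $O(1)$-Lipschitz on $[0,2]$.

The symmetric bound holds for tuple $i-1$. Finally,
$$\psi(d)\chi(d)+\psi(u)\chi(u)-F(d,u)=(\psi(d)-\psi(u))(\chi(d)-\chi(u))\le0,$$
because $\psi$ is increasing and $\chi$ is nonincreasing. □

### 5.2 Bounding the Potential

A *run* starts at time 2 with two tuples having $(g,\Delta)=(1,0)$, and performs insertions and deletions at integer times. It is *admissible* if the following hold.

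- **R1:** at time $n$ the list always satisfies $\sum g_i\le n$, $U_i\ge0$, and $h_i\le\alpha r_{i-1}^-+\beta n+2$ for $i\ge2$.
- **R2:** an inserted tuple has $g=1$. Either it is placed at an end with $\Delta=0$, or it is placed before some tuple $i\ge2$ with $\Delta\ge0$ and $|\Delta-(h_i-1)|\le2$.
- **R3:** only internal tuples are deleted, and any $t$ consecutive times contain at most $t+b$ insertions.

The deletion of tuple $i$ is *regular* if it is of one of three types, and *irregular* otherwise.

- **Light:** $g_i=1$.
- **Ordered:** $k_i\le\min\{k_{i-1},k_{i+1}\}+2$.
- **Boundary:** tuple $i-1$ is exact with $\alpha r_{i-1}^-\le2$, or tuple $i+1$ is exact with $\alpha(n-r_{i+1}^-)\le2$.

The run has *disorder* $\nu$ if any $\lceil1/\beta\rceil$ consecutive times contain at most $\nu$ irregular deletions. Write $\omega_n=2^{\beta n/(4G)}$.

**Lemma 4.** *In an admissible run with disorder $\nu$ and never more than $S$ tuples, the potential at time $n$ is $O\big((1/\beta+S/G+\nu G)\,\omega_n\big)$.*

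*Proof.* We bound the increase of $\Phi$, or *cost*, of each operation at time $n$.

*Insertions.* We have $k_i=(h_i-\alpha r_{i-1}^-)+U_i$ for $i>1$, and $k_i=(h_{i+1}-\alpha r_i^-)+D_i$ for $i<s$. So R1 gives $k_i\le\beta n+2+\min\{D_i,U_i\}$. A term of $\Phi$ vanishes unless $\min\{D_i,U_i\}<G$, and then $2^{k_i/(4G)}=O(\omega_n)$.

The new tuple has $D,U=O(1)$. Its neighbors' values of $D,U,k$ change by $O(1)$, and no other term increases. Since $F$ is bounded and Lipschitz with $F(0,0)=0$, the cost is $O(\omega_n/G)$.

*Light, ordered and irregular deletions.* Applying R1 after a deletion shows that the deleted key is at most $\beta n+2$. By Lemma 3, a light or ordered deletion costs $O(\omega_n/G)$, and an irregular one costs $O(\omega_n)$.

*Boundary deletions.* We treat the two sides separately.

- On the left side, put $X=U$, $\gamma=0$ and $(A,B)=(U_{i-1},U_i)$. Exactness gives $k_i=A+B-\alpha r_{i-1}^-$ and $D_i\le2A$.
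- On the right side, put $X=D$, $\gamma=\alpha$ and $(A,B)=(D_{i+1},D_i)$. Exactness gives $k_i=A+B-\alpha r_{i+1}^-$ and $U_i\le A$.

In both cases $|k_i-(A+B-\gamma n)|\le2$, so $A+B\le Q_n:=(\beta+\gamma)n+4$. Let $\zeta(t)=2^{t/(4G)}-1$. Subadditivity of $\psi$ gives $\psi(t/G)\le4\cdot2^{-t/(4G)}\zeta(t)$. By Lemma 3(a), the cost is at most a constant times
$$2^{-\gamma n/(4G)}\zeta(A)\zeta(B)=2^{-\gamma n/(4G)}\big(\zeta(A+B)-\zeta(A)-\zeta(B)\big).\tag{9}$$

Define $\zeta_n(t)=\zeta(t)$ for $t\le Q_n$, and $\zeta_n(t)=t\,\zeta(Q_n)/Q_n$ for $t>Q_n$. Put
$$Z=2^{-\gamma n/(4G)}\sum_j\zeta_n(X_j).$$
The ratio $\zeta_n(t)/t$ is nondecreasing in $t$ and in $n$. Since $\sum X_j\le2n$, we have $0\le Z=O(\omega_n/(\beta+\gamma))$.

Every deletion replaces two of the $X_j$ by their sum, so it does not decrease $Z$. A boundary deletion on the side in question increases $Z$ by exactly (9). An insertion decreases $Z$ by at most $O(\omega_n/G)$, because $\zeta_n$ has Lipschitz constant $O(2^{Q_n/(4G)}/G)$. Advancing the time decreases $Z$ by at most $\gamma Z/G=O(\omega_n/G)$.

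Consequently, the boundary deletions up to time $n$ cost $O(\omega_n/\beta)$ in total, plus $O(\omega_{n'}/G)$ for each insertion and each time step at a time $n'\le n$.

*Summation.* Divide time, backwards from $n$, into windows of length $G\lceil1/\beta\rceil$. By R3, each window contains $O(G/\beta+S)$ operations and time steps. It contains at most $\nu G$ irregular deletions. In the $j$th window, $j\ge0$, we have $\omega_{n'}\le2^{-j/4}\omega_n$. Summing the geometric series proves the lemma, as the initial potential is $O(1/G)$. □

**Lemma 5.** *Suppose that, on a given stream, some admissible run with disorder $\nu$ agrees with a greedy sketch after every compression and never has more tuples than the sketch. Then the sketch uses $O(\frac1\beta\log(2+\beta N)+\sqrt{\nu N})$ space on that stream.*

*Proof.* Let $S$ be the space used. Consider the list after a compression at time $n\le N$, when all internal keys exceed $\beta n$. Put $M_i=\max\{D_i,U_i\}$, so that $\sum M_i\le3n$.

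An internal tuple with $G/4<M_i\le G/2$ contributes at least $\psi(\frac14)\chi(\frac12)\,\omega_n$ to the potential at scale $G$. By Lemma 4, for an absolute constant $C$, the number of such tuples is at most
$$\min\{C(1/\beta+S/G+\nu G),\ 12n/G\}.\tag{10}$$

Fix an integer constant $G_0\ge\max\{C,1\}$. An internal tuple with $M_i\le G_0$ has $\Delta_i-\alpha r_i^->\beta n-2G_0$. By Lemma 1(c), it is among the last $O(1/\beta)$ arrivals. At most $3/\beta$ tuples have $M_i>\beta n$.

To count the others, sum (10) over $G=4G_0,8G_0,\dots$ with $G<4\beta n$. This gives
$$s\le O\big(\tfrac1\beta\log(2+\beta N)+\sqrt{\nu N}\big)+S/2.$$
The list grows by at most $b\le1/\beta$ in a batch. So $S$ satisfies the same inequality, and the lemma follows. □

### 5.3 Space Complexities

Within a batch, call a tuple *old* if it was present after the preceding compression, and *new* otherwise. A new tuple has weight 1 when the scan examines it, so its deletion is light.

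**Theorem 3.** *Let $f=\max\{1,n/m\}$ with an integer $m\ge6$, let $b$ divide $m$, and let $N\ge m$. The worst case space of Algorithm-TIGHT is $\Theta(\sqrt{bN}+m\log(1+N/m))$.*

*Proof.* The lower bound follows from Theorems 1 and 2(a), since $\sqrt{bN}=O(m)$ when $N<2m^2/b$.

The execution itself is an admissible run. By Lemma 5, it suffices to show that it has disorder $b$. Since $\alpha=0$, every deletion next to an exact tuple is a boundary deletion. This covers the deletion of the old minimum or maximum, because all new tuples beyond them are exact.

The key of an old internal tuple never decreases. Such a tuple can therefore be deleted only in the final scan of a round $p$, when all old internal keys are at least $p$. Its own key is then exactly $p$. Its successor is the last tuple or has survived the scan with key above $p$. If its predecessor is old, that predecessor is exact or has key at least $p$.

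Hence an irregular deletion requires a new predecessor in the last batch of a round. There are $b$ new tuples in that batch, and each plays this role at most once. □

**Theorem 4.** *Let $f$ be affine with $\alpha+\beta\le\min\{\frac14,\frac1b\}$. The worst case space of the CKMS-algorithm is $\Theta(\frac1\beta\log(1+\beta N))$.*

*Proof.* The lower bound is Theorem 2(a). For $\beta N\le1$, the trivial upper bound $N$ suffices. Otherwise we apply Lemma 5 to a run with disorder 0, constructed as follows.

Call a tuple *pending* if it was internal on arrival and no scan has examined it yet. The list of the run is the sketch without its pending tuples, with ranks recomputed from the weights. Omitting them lowers each $\alpha r^-$ by at most $\alpha b\le1$, so (1) implies the bound on $h_i$ in R1. New extremes enter the run on arrival, and other elements enter during the next scan. Thus R3 holds.

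Consider the scan at time $n$, and let it reach a pending tuple $x$ with successor $y$. If it deletes $x$, the run inserts a tuple with $\Delta=h(y)-1$ before $y$ and deletes it at once. This deletion is light.

If $x$ survives, the run inserts $x$ itself. Let $\rho$ be the current $r^-$ of its predecessor in the sketch. Since $x$ arrived in this batch, (2) gives
$$f(\rho,n)-2<h(x)\le f(\rho,n).$$
Its survival and (1) give
$$f(\rho,n)-1<h(y)\le f(\rho,n)+\alpha.$$
Widths are integers, so $0\le h(y)-h(x)\le2$. This proves R2 and $U(x)\ge0$.

The predecessor $a$ of $x$ in the run is exact or old. If it is old, then $\Delta(a)\le\Delta(x)$, by (1) at the preceding compression and the monotonicity of $f$. In either case $U(a)=h(x)-\Delta(a)\ge0$. The other operations preserve $U\ge0$, so the run is admissible.

It remains to consider the deletion of an old tuple $i$. Its key in the run is at most $\beta n+1$. It is a boundary deletion in two situations:

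- its successor is the last tuple, whose rank in the run is at least $n-b$;
- its predecessor in the run is the old minimum or a minimum from this batch, and so is exact with rank at most $b+1$.

Otherwise, the successor has survived the scan and has key above $\beta n$. The predecessor was internal and adjacent to $i$ after the preceding compression, when its key exceeded $\beta(n-b)$. That key has since dropped by at most $\alpha b$, so it exceeds $\beta n-1$. The deletion is therefore ordered. □

## 6 Conclusions

The linear space example of [12] reflects a limitation of greedy deletion in general. For the parameters considered here, no deterministic greedy sketch gains more than a constant factor in the worst case from the relative term of $\alpha r+\beta N$, and the CKMS-algorithm is optimal among such sketches. Under uniform error, replacing its conservative insertion rule by the tight rule adds $\Theta(\sqrt{bN})$ to the worst case bound.

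Two questions remain open: the worst case when the period grows with the size of the sketch, and the worst case of Algorithm-TIGHT when both $\alpha$ and $\beta$ are positive.
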